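\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lopt}{\mathrm{LOPT}}
\newcommand{\cgoo}{\mathrm{CGOO}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Unif}{\mathrm{Unif}}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
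\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{thmi}[theorem]{Theorem (Informal)}
\newtheorem{cori}[theorem]{Corollary (Informal)}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Oracle Reduction\\ for Private Fair Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alabi reduced differentially private fair optimization to private linear optimization. His main theorem states that a convex Lipschitz function of $K$ group losses can be privately minimized to accuracy $\alpha$, under a convex Lipschitz constraint, with $O(K^4/\alpha^2)$ calls to a private linear optimizer.

We give a short, elementary proof. Each answer of the optimizer certifies a halfspace that contains the optimal loss vector. We aim at the best point of that halfspace and use the accumulated miss as the next weight vector. This is an inexact form of the constraint aggregation method of Ermoliev, Kryazhimskii and Ruszczy\'nski, and its analysis consists of expanding one square. It needs no penalty function, regret bound, Lagrange multiplier, or search for the optimal value. The proof also lowers the number of calls to $O(K/\alpha^2)$. For a decision set of dimension $d$, it lowers the sample complexity from $\tilde O(K^4d/(\eps\alpha^3))$ to $\tilde O(K(K+d)/(\eps\alpha^2))$.
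\end{abstract}

\tableofcontents

\section{Introduction}

To check that a model treats several groups fairly, one must look at who belongs to which group, and this is often the information that most needs protection. Differential privacy~\citep{DMNS06} supplies such protection, and private solvers for weighted average losses are well developed. Fairness criteria, however, are usually nonlinear in the group losses. \citet{Alabi19} connects the two by a reduction that calls a private linear optimizer as a black box. \textit{How much machinery does this reduction need?} We show that the norm estimate from the analysis of the perceptron is enough.

\paragraph{Notation Setup and an Example}
Let $Q=[0,1]^K$, and let $\norm{\cdot}$ be the Euclidean norm. A dataset $D\in\calZ^n$ has records $D_i=(\bx_i,a_i,y_i)$, consisting of features, a sensitive attribute and a label. A \textit{loss} on a decision set $\calC$ is a map $\ell:\calC\times\calZ\to Q$. We write $\ell(c,D)=\frac1n\sum_i\ell(c,D_i)$. The objective and the constraint are given by convex $1$-Lipschitz functions $f,g:Q\to\reals$ that do not depend on the data. (Other Lipschitz constants are handled by rescaling.) For instance, $\ell_k(c,D_i)$ may indicate that record $i$ lies in group $k$ and is misclassified by $c$, with $f(\bv)=\frac1K\sum_k v_k$ and $g(\bv)=\max_k(v_k-b_k)$ for error budgets $b_k$.

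The loss of a finite mixture of decisions is the corresponding average of their losses. We allow mixtures both as outputs and as competitors. \citet[Section~4]{Alabi19} assumes that $\calC$ is closed under randomization, in which case they belong to $\calC$. As in that paper, $\ell(\calC,D)$ is compact.

\paragraph{Definitions}
The problem and the oracle are those of \citet[Definitions~1.2, 1.4 and~7.2]{Alabi19}.

\begin{definition}[Constrained Group-Objective Optimization, $\cgoo$]
Let $c^*$ minimize $f(\ell(c,D))$ among mixtures with $g(\ell(c,D))\le0$, where this constraint is assumed to be feasible. A mixture $\tilde c$ \textbf{solves $\cgoo$ to accuracy $\alpha$} if
\[
f(\ell(\tilde c,D))\le f(\ell(c^*,D))+\alpha,\qquad g(\ell(\tilde c,D))\le\alpha .
\]
\end{definition}

\begin{definition}[$\lopt^\theta_{\eps,\delta}$]\label{def:lopt}
The oracle $\lopt^\theta_{\eps,\delta}(\calC,\ell,\bw,D,\tau)$ receives a decision set, a loss, a weight vector $\bw\in\reals^K$, a dataset and a tolerance. It is $(\eps,\delta)$-differentially private in $D$ for each fixed value of its other arguments. It returns a decision $c\in\calC$ which, with probability at least $1-\theta$, satisfies
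\begin{equation}\label{eq:lopt}
\bw\cdot\ell(c,D)\le\min_{c'\in\calC}\bw\cdot\ell(c',D)+\tau\norm{\bw}.
\end{equation}
\end{definition}

Condition~\eqref{eq:lopt} is unchanged by positive scaling of $\bw$, so an oracle for bounded weights suffices.

\subsection{Summary of Results}

The main theorem of \citet{Alabi19} is its Theorem~5.9, stated informally as Theorem~1.7. It asserts that $\cgoo$ can be solved with $(\eps,\delta)$-differential privacy and success probability $9/10$ using $O(K^4/\alpha^2)$ oracle calls. Its Corollary~5.11 implements the oracle and obtains sample complexity $\tilde O(K^4d/(\eps\alpha^3))$. Here $d$ is the number of parameters if $\ell$ is convex and $f,g$ are non-decreasing, and the VC dimension otherwise. We prove both statements with better bounds.

\begin{thmi}
There is an $(\eps,\delta)$-differentially private algorithm that makes $O(K/\alpha^2)$ calls to a private linear optimizer and, with probability at least $9/10$, solves $\cgoo$ to accuracy $\alpha$. If $f,g$ are non-decreasing, it uses only non-negative weights.
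\end{thmi}

\begin{cori}
With the exponential mechanism as the optimizer, $\tilde O\bigl(\frac{K(K+d)}{\eps\alpha^2}\bigr)$ records suffice.
\end{cori}

The formal versions are Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}. The notation $\tilde O$ hides logarithmic factors in $K,d,1/\alpha,1/\eps$ and $1/\delta$.

The decision set and the loss are arguments of Alabi's oracle, and one can read this in two ways. Theorem~\ref{thm:main} covers both.
\begin{enumerate}
\item \textbf{General oracle}: If the algorithm may choose these arguments, the theorem holds for every $n$. Besides the given pair $(\calC,\ell)$, we only pose least squares problems over $Q$.
\item \textbf{Oracle for the given loss only}: The theorem then holds once $n$ exceeds a threshold of order $\tilde O(K^2/(\eps\alpha^2))$, which is below the sample size in Alabi's corollary. Under this reading the statement is false without a condition on $n$ (Proposition~\ref{prop:lower}).
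\end{enumerate}
We do not revisit the separate $(\eps,0)$ algorithm, the lower bounds, or the applications in \citet{Alabi19}.

\subsection{Techniques}

The original proof folds the constraint into a penalized objective $f+G\max(0,g)$, with $G$ of order $\sqrt K/\alpha$. It adds a coordinate to turn the oracle's additive error into a multiplicative one, invokes the regret theorem of \citet{KKL09}, and finishes with Markov's inequality and composition.

We replace everything before composition by one observation. The oracle's answer at $\bw$ gives a lower bound on $\bw\cdot\ell(c^*,D)$, that is, a halfspace containing the optimal loss vector. Minimize $f$ over this halfspace subject to $g\le0$. The resulting \textit{target} need not be the loss of any decision, but it satisfies the constraint and is at least as good as the optimum. Now let $\bw$ be the sum of the past differences between achieved losses and targets. Membership in the halfspace says that the new difference has almost no positive component along $\bw$. Hence $\bw$ grows slowly, and the average loss is close to the average target. Lemma~\ref{lem:key} carries this out from the definitions alone.

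The weights are computed from private estimates of the losses, so privacy is a direct application of composition.\footnote{This also settles two points in the original argument. First, Algorithm~2 of \citet{Alabi19} computes its weights from exact empirical losses, a dependence on $D$ that composition does not cover. Second, the proof of Theorem~5.5 there asks for a number of rounds of order $K^3(1+G)^2/\alpha^2$, which for the chosen $G$ is $K^4/\alpha^4$. We use no result of that paper.}

\section{Related Work}

\textbf{Constraint Aggregation and Approachability}: The closest antecedent of our argument is the method of \citet{EKR97}, which replaces a system of constraints by a single inequality weighted by the current residuals. With exact answers, our iteration is that method, with uniform averaging, applied to the equations ``loss $=$ target''. The norm estimate goes back to \citet{Blackwell56} and to the perceptron analysis of \citet{Novikoff62}. \citet{BS15} steer an average payoff toward an average of target points, and \citet{AD14} handle convex constraints through a sequence of linearly constrained subproblems. Our contribution is to observe that the aggregated step needs only one approximate oracle answer and one noisy loss vector, and therefore proves Alabi's theorem.

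\textbf{Optimization with Linear Oracles}: Auxiliary variables like our targets appear in \citet{NCG19} and \citet{AN24}, within Lagrangian methods. The latter paper assumes that a Lagrange multiplier exists, and its bound on the constraint violation depends on the multiplier's norm. \citet{AN26} give a short proof, from two regret bounds, for the problem without $g$. Adding the penalty above to their result would cost order $K^2/\alpha^4$ calls. Another route is to bisect on the optimal value and run Blackwell's algorithm at each level, which needs an outer search and a test for failure. \citet{AW26} avoid that search in a more general adversarial setting, for smooth functions, by multiscale online learning. For an exact oracle and no $g$, \citet{HWP26} use cutting planes to obtain a number of calls logarithmic in $1/\alpha$. Our aim is a short proof, and we do not claim that our number of calls is optimal.

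\textbf{Fair Learning with and without Privacy}: The reductions approach follows \citet{ABDLW18} and \citet{AIK18}. The second paper already pairs a linear optimizer with an approximate ``loss assessor'', and truncates the weights for monotone objectives. We borrow both devices. \citet{JKMORSU19} make the first reduction private by combining a private learner with Laplace noise on the group statistics, and Theorem~\ref{thm:main}(b) follows the same pattern. \citet{YCMBP25} treat rate constraints by private gradient descent-ascent instead of a black-box optimizer.

\section{Preliminaries and Notation}

Two datasets are \textit{neighbors} if they differ in one record. For \textit{privacy in the sensitive attributes}, they may differ only in one $a_i$. Our reduction preserves whichever notion the oracle satisfies.

\begin{definition}[Differential Privacy]
A mechanism $\calM$ is $(\eps,\delta)$-\textbf{differentially private} if $\pr[\calM(D)\in S]\le e^\eps\,\pr[\calM(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.
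\end{definition}

This property is preserved by post-processing. We use three standard facts about it. Theorem~\ref{thm:main}(a) needs only the first.

\begin{lemma}[Advanced Composition~\citep{DRV10}]\label{lem:comp}
For any $\bar\delta\in(0,1)$, an adaptive composition of $m$ mechanisms, each $(\eps',\delta')$-differentially private, is $(\bar\eps,m\delta'+\bar\delta)$-differentially private, where $\bar\eps=\eps'\sqrt{2m\ln(1/\bar\delta)}+m\eps'(e^{\eps'}-1)$.
\end{lemma}

\begin{lemma}[Laplace Mechanism~\citep{DMNS06}]\label{lem:lap}
Suppose $\norm{q(D)-q(D')}_1\le\Delta$ for all neighbors. Adding independent Laplace noise of scale $\Delta/\eps$ to each coordinate of $q(D)$ is $(\eps,0)$-differentially private.
\end{lemma}

\begin{lemma}[Exponential Mechanism~\citep{MT07}]\label{lem:exp}
Suppose $|q(c,D)-q(c,D')|\le\Delta$ for all $c$ and all neighbors. Sampling $c$ with density proportional to $\exp(-\eps q(c,D)/(2\Delta))$, relative to a base measure that is the same for neighbors, is $(\eps,0)$-differentially private.
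\end{lemma}

\section{Constrained Group-Objective Optimization via Targets}

Algorithm~\ref{alg:main} is the reduction. The estimate in line~\ref{line:est} is specified in Section~\ref{sec:private}. In line~\ref{line:target}, ties are broken by least norm, and we put $\bv_t=\bu_t$ if the set is empty. That line is a convex program in $K$ variables which uses neither the data nor the oracle (see Appendix~\ref{app:time} for its running time).

\begin{algorithm}[ht]
\KwIn{$\calC,\ell,f,g,D,\alpha$}
Set $\tau=\alpha/4$, \ $T=\lceil16K/\alpha^2\rceil$, \ $\bw_0=\mathbf 0$

\For{$t=1,\ldots,T$}{
$c_t=\lopt(\calC,\ell,\bw_{t-1},D,\tau)$\label{line:oracle}

$\bu_t=$ an estimate of $\ell(c_t,D)$ that lies in $Q$\label{line:est}

$\bv_t=\argmin\bigl\{f(\bv):\ \bv\in Q,\ \ g(\bv)\le0,\ \ \bw_{t-1}\cdot(\bu_t-\bv)\le2\tau\norm{\bw_{t-1}}\bigr\}$\label{line:target}

$\bw_t=\bw_{t-1}+\bu_t-\bv_t$\label{line:update}
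}
\Return $\tilde c=\Unif(c_1,\ldots,c_T)$, the uniform mixture
\caption{Reduction from $\cgoo$ to linear optimization.}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:key}
Suppose that in every round $c_t$ satisfies~\eqref{eq:lopt} and $\norm{\bu_t-\ell(c_t,D)}\le\tau$. Then $\tilde c$ solves $\cgoo$ to accuracy $\alpha$.
\end{lemma}

\begin{proof}
Let $\bv^*=\ell(c^*,D)$. By the two hypotheses,
\[
\bw_{t-1}\cdot\bu_t\le\bw_{t-1}\cdot\ell(c_t,D)+\tau\norm{\bw_{t-1}}\le\bw_{t-1}\cdot\bv^*+2\tau\norm{\bw_{t-1}}.
\]
Thus $\bv^*$ is a candidate in line~\ref{line:target}, and so
\begin{equation}\label{eq:target}
f(\bv_t)\le f(\bv^*),\qquad g(\bv_t)\le0.
\end{equation}
Expand the square in line~\ref{line:update}. The halfspace constraint on $\bv_t$ and the bound $\norm{\bu_t-\bv_t}^2\le K$ give
\begin{equation}\label{eq:square}
\norm{\bw_t}^2\le\norm{\bw_{t-1}}^2+4\tau\norm{\bw_{t-1}}+K\le(\norm{\bw_{t-1}}+2\tau)^2+K.
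\end{equation}
Since $(2\tau t+\sqrt{K(t-1)})^2+K\le(2\tau t+\sqrt{Kt})^2$, induction yields $\norm{\bw_t}\le2\tau t+\sqrt{Kt}$. Let $\bar\bu$ and $\bar\bv$ be the averages of the $\bu_t$ and of the $\bv_t$. Then $\bar\bu-\bar\bv=\bw_T/T$, so
\[
\norm{\ell(\tilde c,D)-\bar\bv}\le\norm{\ell(\tilde c,D)-\bar\bu}+\norm{\bw_T}/T\le3\tau+\sqrt{K/T}\le\alpha .
\]
By~\eqref{eq:target} and convexity, $f(\bar\bv)\le f(\bv^*)$ and $g(\bar\bv)\le0$. The lemma follows because $f$ and $g$ are $1$-Lipschitz.
\end{proof}

Taking $\bu_t=\ell(c_t,D)$ gives the reduction without privacy \citep[Theorem~5.5]{Alabi19}.

\begin{remark}[Non-negative weights]\label{rem:nonneg}
If $f,g$ are non-decreasing in each coordinate, replace $\bv_t$ by the coordinatewise minimum of $\bv_t$ and $\bw_{t-1}+\bu_t$ just before line~\ref{line:update}. This replaces $\bw_t$ by its positive part. Hence all weights are non-negative, and the new $\bv_t$ still lies in $Q$. None of $f(\bv_t)$, $g(\bv_t)$, $\norm{\bw_t}$ increases, so~\eqref{eq:target} and~\eqref{eq:square} still hold, and with them the lemma.
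\end{remark}

\section{Algorithms for the Private Problem}\label{sec:private}

\subsection{The Reduction with Privacy}

Given $\alpha,\eps,\delta\in(0,1]$, take $\tau$ and $T$ as in Algorithm~\ref{alg:main}, and put
\[
\theta=\frac1{20T},\qquad \eps'=\frac{\eps}{4\sqrt{T\ln(2/\delta)}},\qquad \delta'=\frac{\delta}{4T}.
\]

\begin{theorem}\label{thm:main}
Let $f,g:Q\to\reals$ be convex and $1$-Lipschitz. There is an $(\eps,\delta)$-differentially private algorithm that solves $\cgoo$ to accuracy $\alpha$ with probability at least $9/10$,
\begin{enumerate}
\item[(a)] for every $n$, using $2T=O(K/\alpha^2)$ calls to $\lopt^\theta_{\eps',\delta'}$ and no other access to $D$;
\item[(b)] for $n\ge K^{3/2}\ln(K/\theta)/(\eps'\tau)$, using $T$ calls to $\lopt^\theta_{\eps',\delta'}$, all on the given pair $(\calC,\ell)$ and with tolerance $\tau$.
\end{enumerate}
If $f,g$ are non-decreasing, every call has non-negative weights.
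\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with the oracle $\lopt^\theta_{\eps',\delta'}$, using Remark~\ref{rem:nonneg} if $f,g$ are non-decreasing.

\emph{Estimates.} We make line~\ref{line:est} $(\eps',\delta')$-differentially private, with error at most $\tau$ except with probability $\theta$.

For (a), call the oracle with decision set $Q$, loss $\ell'_k(\bu,D_i)=(u_k-\ell_k(c_t,D_i))^2$, the all-ones weight vector and tolerance $\tau^2/\sqrt K$. The weighted loss is $\norm{\bu-\ell(c_t,D)}^2$ plus a term that does not depend on $\bu$. So~\eqref{eq:lopt} says that $\norm{\bu_t-\ell(c_t,D)}^2\le\tau^2$.

For (b), add Laplace noise of scale $b=K/(\eps'n)$ to each coordinate of $\ell(c_t,D)$ and clip to $[0,1]$. This is private by Lemma~\ref{lem:lap}. Except with probability $\theta$, all $K$ noise terms are at most $b\ln(K/\theta)\le\tau/\sqrt K$ in absolute value, and clipping does not increase the error.

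\emph{Accuracy.} By a union bound, the hypotheses of Lemma~\ref{lem:key} fail with probability at most $2T\theta=1/10$.

\emph{Privacy.} Only lines~\ref{line:oracle} and~\ref{line:est} read $D$, and their other inputs are functions of the earlier outputs $c_s,\bu_s$. The algorithm is therefore an adaptive composition of $2T$ mechanisms, each $(\eps',\delta')$-differentially private. Apply Lemma~\ref{lem:comp} with $\bar\delta=\delta/2$. Then $2T\delta'+\bar\delta=\delta$ and, as $e^{\eps'}-1\le2\eps'$,
\[
\bar\eps\le\frac\eps2+\frac{\eps^2}{4\ln(2/\delta)}\le\eps.\qedhere
\]
\end{proof}

\subsection{An Oracle from Exponential Sampling}

The main theorem is now proved. For the sample complexity, we implement the oracle in the two settings considered by \citet{Alabi19}.
\begin{enumerate}
\item[(C)] \textbf{Convex losses}: $\calC\subseteq\reals^P$ is bounded and convex, each $\ell_k$ is convex in $c$, and $f,g$ are non-decreasing. Put $d=P$ and $N=2^d$.
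\item[(V)] \textbf{Finite VC dimension}: $\calC$ consists of binary classifiers of the features, $\ell(c,D_i)$ depends on $c$ only through $c(\bx_i)$, and privacy is in the sensitive attributes. Put $d=\VC(\calC)$ and $N=(n+1)^d$.
\end{enumerate}
The next lemma is the usual guarantee for the exponential mechanism, due to \citet{MT07} and, in the convex case, \citet{BST14}. We include a proof by the standard scaling argument for log-concave densities (cf.~\citealp{KV06}).

\begin{lemma}\label{lem:oracle}
If $n\ge4\sqrt K\ln(N/\theta)/(\eps'\tau)$, the exponential mechanism implements $\lopt^\theta_{\eps',0}$ on $(\calC,\ell)$ with tolerance $\tau$, for all $\bw\ge\mathbf0$ in setting (C) and for all $\bw$ in setting (V).
\end{lemma}

\begin{proof}
For $\bw=\mathbf0$, return a fixed decision. Otherwise scale so that $\norm{\bw}=1$. In (C), let $\mu$ be Lebesgue measure on $\calC$ within its affine hull. In (V), let $\mu$ be counting measure on one representative of each labelling of $\bx_1,\ldots,\bx_n$, chosen from the features alone. Let $r(c)=\bw\cdot\ell(c,D)-\min_{c'}\bw\cdot\ell(c',D)$ and $\gamma=\eps'n/(2\sqrt K)$, and sample $c$ with $\mu$-density proportional to $e^{-\gamma r(c)}$. This is private by Lemma~\ref{lem:exp}, applied to $q=\bw\cdot\ell$ with $\Delta=\sqrt K/n$.

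Write $Z(s)=\int e^{-sr}\,d\mu$. Markov's inequality for $e^{\gamma r/2}$ gives
\[
\pr[r(c)>\tau]\le e^{-\gamma\tau/2}\,\frac{Z(\gamma/2)}{Z(\gamma)}\le\frac{\theta}{N}\cdot\frac{Z(\gamma/2)}{Z(\gamma)},
\]
so it remains to show that $Z(\gamma/2)\le NZ(\gamma)$. In (V), we have $Z(\gamma)\ge1$, and $Z(\gamma/2)\le N$ because a class of VC dimension $d$ induces at most $(n+1)^d$ labellings of $n$ points~\citep{Sauer72}. In (C), take $c_0$ with $r(c_0)=0$. The map $c\mapsto(c+c_0)/2$ sends $\calC$ into itself and multiplies volumes by at least $2^{-d}$. By convexity $r((c+c_0)/2)\le r(c)/2$. Integrating over the image gives $Z(\gamma)\ge2^{-d}Z(\gamma/2)$.
\end{proof}

\begin{corollary}\label{cor:sample}
In settings (C) and (V) there is $n_0=\tilde O\bigl(\frac{K(K+d)}{\eps\alpha^2}\bigr)$ such that, for all $n\ge n_0$, an $(\eps,\delta)$-differentially private algorithm solves $\cgoo$ to accuracy $\alpha$ with probability at least $9/10$. In (C), its output can be taken to be a single point of $\calC$.
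\end{corollary}

\begin{proof}
Since $1/(\eps'\tau)=O\bigl(\sqrt{K\ln(2/\delta)}/(\eps\alpha^2)\bigr)$, the conditions of Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:oracle} both hold for all $n$ beyond such an $n_0$. In (C), output $\frac1T\sum_tc_t$. Its loss is coordinatewise at most that of the mixture, and $f,g$ are non-decreasing.
\end{proof}

\section{A Lower Bound for Restricted Oracles}

Part (b) of Theorem~\ref{thm:main} has a condition on $n$ and part (a) does not. The following example shows that some such condition is needed in (b).

\begin{prop}\label{prop:lower}
There is an instance with $K=n=1$ whose pair $(\calC,\ell)$ has an exact, $(0,0)$-differentially private linear optimizer, but for which no $(1,\frac12)$-differentially private algorithm solves $\cgoo$ to accuracy $1/5$ with probability $9/10$ on every dataset.
\end{prop}

\begin{proof}
The single record is a sensitive bit $a$. Take $\calC=[0,1]$, $\ell(c,a)=(c+a)/2$, $f(v)=|v-\frac12|$ and $g=0$, and identify a mixture with its mean. Returning $0$ for a non-negative weight and $1$ for a negative one is an exact optimizer that ignores the data. A solution must have $c\ge3/5$ when $a=0$ and $c\le2/5$ when $a=1$. Privacy, applied to the event $c\ge3/5$, would give $9/10\le e/10+1/2$, which is false.
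\end{proof}

\section{Conclusion}

Private constrained group-objective optimization reduces to private linear optimization through a single loop, whose analysis is inequality~\eqref{eq:square} followed by composition. Every target satisfies the constraint, so the objective and the constraint never have to be weighed against each other. This is why the proof is short, and why the optimizer for the given loss needs tolerance only $\alpha/4$.

\appendix

\section{Computing the Targets from Subgradients}\label{app:time}

The results above count oracle calls and records, and do not depend on this appendix. Here we check that the reduction also runs in time polynomial in $K$ and $1/\alpha$ outside its accesses to $D$, given values of $f,g$ and subgradients of norm at most $1$.

Assume the hypotheses of Lemma~\ref{lem:key}. In round $t$, let $h(\bv)=\bw_{t-1}\cdot(\bu_t-\bv)/\norm{\bw_{t-1}}-2\tau$, with $h=0$ if $\bw_{t-1}=\mathbf0$. The three functions $f-f(\bv^*)$, $g$ and $h$ are convex, $1$-Lipschitz and non-positive at $\bv^*$. Call a point of $Q$ \textit{good} if all three are at most $\alpha$ there. If every $\bv_t$ is merely good, then~\eqref{eq:target} holds up to an additive $\alpha$, and~\eqref{eq:square} holds with $2\tau+\alpha$ in place of $2\tau$. The proof of Lemma~\ref{lem:key} then gives accuracy $3\alpha$, so it suffices to run the algorithm with $\alpha/3$.

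The switching method of \citet{Polyak67} finds a good point. Start anywhere in $Q$. At the current point $\bv$, let $\bs$ be a subgradient of one of $g,h$ that exceeds $\alpha$, or of $f$ if neither does. Move to $\bv-\alpha\bs$, clipped to $Q$. If $\bv$ is not good, then $\bs\cdot(\bv-\bv^*)>\alpha$, so the step lowers $\norm{\bv-\bv^*}^2$ by more than $\alpha^2$. This quantity starts at most $K$, so one of the first $\lceil K/\alpha^2\rceil$ iterates is good. Among these iterates, keep those with $g,h\le\alpha$ and let $\bv_t$ be the first with least $f$ (or $\bu_t$ if none is kept). This point is good. The procedure never reads $D$, so privacy is unaffected.

\end{document}
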